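\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\Prob{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\Bc{{\mathcal{B}}}
\def\Gc{{\mathcal{G}}}
\def\dist{{\mathrm{dist}}}

\begin{document}

\title{Where Communication-Free Learning Stalls on Random $k$-SAT for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-Free Learning (CFL) is a constraint solver in which each
variable observes only whether all of its clauses hold. Duffy,
Bordenave and Leith, who introduced it, reported simulations on random
$k$-SAT with $k\le5$ suggesting that it keeps pace with WalkSAT and
runs in polynomial time close to the satisfiability threshold. We
determine how far this extends when $k$ is large. For any fixed values
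of its two parameters $a$ and $b$, CFL has a threshold at clause
density $(1+o_k(1))(a+b)2^k/(b^2k^2)$. With high probability it solves
a formula on $N$ variables within $N$ iterations below the threshold,
and needs exponentially many iterations above it. The threshold is a
factor of order $k$ below the density that the random walk form of
WalkSAT is known to reach. We also limit what retuning can gain: for
large $k$ and every $a=b$, CFL needs exponential time at all densities
above $(2^k/k)\log(k^5/b)$. With $a=b$, reaching a constant fraction of
the satisfiability threshold thus requires $b$ to be exponentially
small in $k$. Whether that suffices is left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of random $k$-SAT has $N$ binary variables and about $rN$
clauses, each a disjunction of $k$ randomly chosen literals. For large
$k$, solutions exist with high probability until the density $r$
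reaches $2^k\log2-O(k)$ \cite{AP04}. A solver is decentralized, in the
sense of Duffy, Bordenave and Leith \cite{DBL}, if each variable is
updated using one bit of feedback per iteration, namely whether it lies
in a violated clause. The restriction comes from wireless networks,
where a device can detect interference from neighbours with which it
cannot exchange messages.

The Communication-Free Learning (CFL) algorithm of \cite{DBL} is such a
solver. The bounds proved there on its running time are at least
exponential in $N$, and the case for its speed is experimental. On
random 3-, 4- and 5-SAT its median running time showed no divergence as
$r$ approached the satisfiability threshold, and in the cases tested it
grew at most linearly in $N$. The authors inferred that CFL finds
solutions in polynomial time at such densities, and asked what
decentralized operation costs. This paper quantifies that cost for CFL,
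on the same benchmark, when $k$ is large.

\subsection{Motivating example: repairing one clause}
\label{sec:example}

The following calculation is a heuristic. When a clause becomes
violated, all $k$ of its variables notice, and they cannot agree on
which of them should act. Under CFL with parameters $a$ and $b$, each
flips independently with probability
\begin{align*}
\beta:=\frac{b^2}{a+b}.
\end{align*}
At a typical assignment, one flip breaks $kr2^{-k}$ other clauses on
average. A violated clause is therefore replaced by about
$\beta k^2r2^{-k}$ new ones, and this number equals one at density
\begin{align}
\label{eq:rstar}
r^*:=\frac{2^k}{\beta k^2}=\frac{a+b}{b^2}\cdot\frac{2^k}{k^2}.
\end{align}
A centralized random walk flips a single variable of the clause, and
the same reasoning gives it the critical density $2^k/k$ \cite{SM03}.

The weak point is the word ``typical''. A long run meets the same
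clauses many times, and CFL has a memory designed to retain what has
worked. It might gradually reach assignments at which flips do less
damage. Near $r^*$ solutions are also plentiful: their expected number
is $2^{(1-O(1/k^2))N}$. A lower bound has to exclude any such
adaptation over exponentially many iterations.

\subsection{Contribution}

We prove three results. First, CFL needs exponential time at every
density $r\ge(1+\epsilon)r^*$, provided that $a/b$ is bounded below and
$\beta$ is at least a large constant times $(\log k)/k$. Second, it
needs at most $N$ iterations when $r\le(1-\epsilon)r^*$, provided that
$\beta$ is at least a large constant times $1/\sqrt k$. Any fixed $a$
and $b$ meet both conditions once $k$ is large, so \eqref{eq:rstar} is
then the true threshold, including its constant. Third, for large $k$
and every $a=b$, however small, CFL needs exponential time when
$r\ge(2^k/k)\log(k^5/b)$.

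Section \ref{sec:model} fixes the model and discusses earlier work.
Section \ref{sec:results} states the theorems and explains the
arguments. Section \ref{sec:bench} compares them with known thresholds
and with the simulations in \cite{DBL}, and Section \ref{sec:conc}
lists what remains open. Complete proofs are in the Appendix.

\section{CFL on random $k$-SAT}
\label{sec:model}

\begin{definition}[Random $k$-SAT]
For $k\ge3$ and $r>0$, the formula $\Phi$ consists of
$\lfloor rN\rfloor$ independent clauses, each uniform among the
$(2N)^k$ ordered $k$-tuples of literals. A variable is
\emph{unsatisfied} by an assignment if it occurs in a violated clause,
and \emph{satisfied} otherwise.
\end{definition}

\begin{definition}[CFL with two values \cite{DBL}]
Let $a,b\in(0,1]$ and $p_i(0)=1/2$. At each time $t=0,1,\ldots$ the
variables independently draw $x_i(t)\in\{0,1\}$, taking the value $1$
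with probability $p_i(t)$. If variable $i$ is satisfied by $x(t)$ then
$p_i(t+1)=x_i(t)$. Otherwise
\begin{align*}
p_i(t+1)=(1-b)p_i(t)+
\begin{cases}
b-\beta&\text{if }x_i(t)=1,\\
\beta&\text{if }x_i(t)=0.
\end{cases}
\end{align*}
The stopping time $\tau\le\infty$ is the first $t$ at which $x(t)$
satisfies $\Phi$.
\end{definition}

Given $\Phi$, the \emph{state} $(x(t),p(t))$ is a Markov chain. We say
that $i$ \emph{flips} at time $t$ if $x_i(t+1)\ne x_i(t)$. Put
$\gamma=\beta\min(1,a/b)$. The update rule has three immediate
consequences.
\begin{description}
\item[(P1)] A satisfied variable does not flip.
\item[(P2)] An unsatisfied variable flips with probability at least
$\beta$, and next takes each value with probability at least $\gamma$.
\item[(P3)] A variable that is satisfied at time $t-1$ and unsatisfied
at time $t$ flips at time $t$ with probability exactly $\beta$.
\end{description}

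Logarithms are natural. \emph{With high probability} (w.h.p.) refers to
both the formula and the algorithm, as $N\to\infty$ with $k,r,a,b$
fixed. The probability that no clause repeats a variable stays bounded
away from zero, so the results also hold when such repetitions are
forbidden.

\subsection{Related work - known barriers lie at higher densities}

Checco and Leith extend the convergence theorem of \cite{DBL} to
colouring with restricted sensing \cite{CL13}, and give a variant of
CFL that is fast when there are more colours than the maximum degree
\cite{CL17}. We know of no earlier rigorous analysis of CFL on random
$k$-SAT. With $a=b=1$, CFL resamples all violated clauses at once, and
so is a relative of the Moser--Tardos algorithm \cite{MT10}. Gao, He
and Jiang \cite{GHJ26} prove exponential separations for that algorithm
and WalkSAT on specially constructed formulas.

The closest results concern the random walk form of WalkSAT, which
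flips a random variable of a random violated clause. Semerjian and
Monasson \cite{SM03} predicted its threshold. For large $k$,
Coja-Oghlan and Frieze \cite{CF14} proved that it takes linear time
when $r\le2^k/(25k)$. Coja-Oghlan, Haqshenas and Hetterich \cite{CHH17}
proved that it takes exponential time above a constant multiple of
$2^k(\log k)^2/k$. Their proof, like the lower bounds for local and
low-degree algorithms \cite{GS17,BH21}, rests on the geometry of the
solutions and near-solutions. Such arguments apply beyond the density
$2^k(\log k)/k$ at which the solution set shatters \cite{AC08}. For
fixed $a$ and $b$, our threshold is smaller than this by a factor of
order $k\log k$.

We borrow three ideas. Using expansion and Hall's theorem to give each
clause private variables follows \cite{CF14}. That distant assignments
violate nearly independent sets of clauses is used in
\cite{GS17,CHH17}. Bounding a high moment of a success probability by
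running many copies, so that a union bound over all starting states
becomes affordable, is the multi-instance technique for algorithms with
advice \cite{IK10,CGLQ20}.

\section{The threshold of CFL}
\label{sec:results}

\subsection{CFL stalls above $r^*$}

\begin{theorem}
\label{thm:stall}
For every $\epsilon\in(0,1)$ there are $C,c>0$ such that, if
$a\ge\epsilon b$, $\beta\ge C(\log k)/k$ and $r\ge(1+\epsilon)r^*$,
then w.h.p.
\begin{align*}
\tau>\exp(cN/k^2).
\end{align*}
Moreover, w.h.p. at least $\epsilon N/(20\beta k^2)$ clauses are
violated at every iteration up to time $\exp(cN/k^2)$.
\end{theorem}

The proof never follows a long run. Say that a run \emph{drops} if its
number of violated clauses stays at or above the level in the theorem
for $k$ iterations and then falls below it. We show that, for a typical
formula, a drop is exponentially unlikely from \emph{every} state. It
then does not matter what CFL has learned.

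For one fixed state, a drop has probability $\exp(-\Omega(N/k^2))$ on
average over the formula. This is far too large for a union bound over
states. We therefore start $k^3$ independent runs from the same state
on the same formula. A run that stays active for $k$ iterations makes
so many random flips that it ends far from everything the earlier runs
visited. It then meets clauses that none of them has exposed, and must
be lucky in its own right in order to drop. All the runs drop with
probability $\exp(-\Omega(kN))$, which is small enough.

\subsection{CFL is fast below $r^*$}

\begin{theorem}
\label{thm:fast}
For every $\epsilon\in(0,1)$ there is $C>0$ such that, if
$\beta\ge C/\sqrt k$ and $r\le(1-\epsilon)r^*$, then w.h.p.
\begin{align*}
\tau\le\frac{18N}{\epsilon\beta k^2}\le N.
\end{align*}
\end{theorem}

Here the task is to show that few clauses are violated more than once,
so that the count in Section \ref{sec:example} misses little. Fixed
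parameters satisfy the hypotheses of both theorems for large $k$, after
decreasing $\epsilon$ if necessary. This gives the following.

\begin{corollary}
\label{cor:sharp}
Fix $a,b\in(0,1]$ and $\epsilon\in(0,1)$. For all sufficiently large
$k$, w.h.p. $\tau\le N$ if $r\le(1-\epsilon)r^*$, and w.h.p.
$\tau\ge\exp(\Omega(N))$ if $r\ge(1+\epsilon)r^*$.
\end{corollary}

\subsection{Parameterization}

Since $r^*$ grows as $b$ shrinks, it is natural to let $b$ decrease
with $k$ fast enough to escape Theorem \ref{thm:stall}. A second
obstruction limits the gain. We state it for $a=b$, the choice made in
all the experiments of \cite{DBL}.

\begin{theorem}
\label{thm:hot}
There is an absolute constant $k_0$ such that, for all $k\ge k_0$, all
$a=b\in(0,1]$ and all
\begin{align*}
r\ge\frac{2^k}{k}\log\frac{k^5}{b},
\end{align*}
w.h.p. $\tau>\exp(bN/k^2)$.
\end{theorem}

A variable acquires a preference only when it is satisfied, and at a
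uniformly random assignment this happens with probability about
$\exp(-kr2^{-k})$. While unsatisfied, it forgets its preference at rate
$b$. When forgetting is much the faster process, CFL keeps drawing
nearly uniform assignments. Rearranging the hypothesis gives a
necessary condition on the tuning.

\begin{corollary}
\label{cor:tuning}
Let $k\ge k_0$ and $r=\rho\,2^k\log2$ with $\rho\in(0,1)$. For every
$a=b\ge k^52^{-\rho k}$, w.h.p. $\tau\ge\exp(\Omega(N))$.
\end{corollary}

\section{The benchmark revisited}
\label{sec:bench}

\begin{table}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Known densities & \\
\hline
Solutions exist up to \cite{AP04} & $2^k\log2$\\
Solutions shatter beyond \cite{AC08} & $2^k(\log k)/k$\\
Random walk is fast at least up to \cite{CF14} & $2^k/(25k)$\\
\hline
CFL, this paper & \\
\hline
Threshold for $a=b=1$ & $2\cdot2^k/k^2$\\
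Threshold for $a=b=0.1$ & $20\cdot2^k/k^2$\\
For $a=b=k^{-A}$, stalls beyond & $(A+5)2^k(\log k)/k$\\
\hline
\end{tabular}
\caption{Clause densities, to leading order as $k\to\infty$.}
\label{table}
\end{table}

Table \ref{table} places these results among the known ones. For fixed
parameters and large $k$, at every density between $(1+\epsilon)r^*$
and $2^k/(25k)$ the centralized random walk finishes in linear time
while CFL needs exponential time. The running time of CFL does diverge,
and it does so at a fraction $O(1/k^2)$ of the satisfiability
threshold.

Our constants are large, and the theorems say nothing about $k=3,4,5$.
They do not contradict the measurements in \cite{DBL}, but show that
the conclusions drawn from them cannot be extended to all $k$ with
fixed parameters. Those experiments used $b=0.2$, $0.1$ and $0.05$ for
$k=3$, $4$ and $5$. Corollary \ref{cor:tuning} shows that, with $a=b$,
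this halving must essentially continue: approaching the satisfiability
threshold in subexponential time requires $b\le2^{-(1-o_k(1))k}$.

\section{Conclusions}
\label{sec:conc}

For fixed parameters and large $k$, CFL passes from linear to
exponential time on random $k$-SAT at the density where one violated
clause begets one more. Because the variables of a clause cannot elect
one of their number to act, about $\beta k$ of them flip where one
would do. This costs a factor of order $k$ in density, and the
algorithm's memory does not recover it.

Three questions remain. We have not proved that $r^*$ is attained when
$\beta$ lies between the orders $(\log k)/k$ and $1/\sqrt k$. We have
not located the threshold for any particular small $k$. Finally,
Theorem \ref{thm:hot} gives no information about satisfiable formulas
when $b\le k^52^{-k}$, and we do not know how far CFL reaches with such
a tuning.

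\appendices
\section{Preliminaries}

We replace the number of clauses by a Poisson variable of mean $rN$,
and prove each theorem with failure probability $O(1/N)$. The Poisson
variable equals $\lfloor rN\rfloor$ with probability
$\Omega(N^{-1/2})$, so the stated results follow by conditioning.
Throughout, $N$ is large in terms of all other parameters. Put
\begin{align*}
\mu=rN2^{-k},\qquad\nu=\frac{N}{\beta k^2},
\end{align*}
so that $\mu/\nu=r/r^*$. The expected number of solutions is
$2^Ne^{-\mu}$. We use the Chernoff bound in this form: a Poisson
variable, or a sum of independent indicators, with mean at least $m$ is
at most $(1-\delta)m$ with probability at most $e^{-\delta^2m/2}$.

Identify a clause with its tuple of variables $I\in[N]^k$ and the
pattern in $\{0,1\}^k$ that it forbids. The multiplicities of these
(tuple, pattern) pairs are independent Poisson variables of mean
$\mu/N^k$. To \emph{query} an assignment $y$ is to reveal the clauses
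that it violates, which are those of the form $(I,y_I)$. CFL depends on
$\Phi$ only through queries. In a sequence of queries, a tuple $I$ is
\emph{fresh} for $y$ if $y_I\ne z_I$ for every earlier query $z$.

\begin{lemma}
\label{lem:expose}
An adaptive sequence of queries $y^1,y^2,\ldots$ can be simulated as
follows. Take independent Poisson processes $\Pi_1,\Pi_2,\ldots$ on
$[N]^k$, each with uniform intensity and total mass $\mu$. At query
$j$, turn each fresh point $I$ of $\Pi_j$ into the clause $(I,y^j_I)$,
and report all clauses created so far that $y^j$ violates.
\end{lemma}

\begin{IEEEproof}
The multiplicity of $(I,y^j_I)$ has been inspected before precisely
when $I$ is not fresh. Given the past, the uninspected multiplicities
are independent with their original law. Those never inspected can be
drawn at the end to complete $\Phi$.
\end{IEEEproof}

\begin{lemma}
\label{lem:expand}
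Take $m$ independent uniform tuples in $[N]^\ell$, where $\ell\le k$.
Let $d\ge2$ and $s_0\ge1$ be integers with
\begin{align*}
\frac{em}{s_0}\left(\frac{ek^2s_0}{dN}\right)^d\le\frac12.
\end{align*}
With probability at least $1-2/s_0$, for all $s\le s_0$ every $s$ of
the tuples contain at least $(\ell-d)s$ distinct variables.
\end{lemma}

\begin{IEEEproof}
Reveal the entries of $s$ given tuples in turn. Each repeats an earlier
entry with conditional probability at most $ks/N$, and failure needs at
least $ds$ repeats. The probability of failure at size $s$ is thus at
most
\begin{align*}
\binom ms\binom{ks}{ds}\left(\frac{ks}N\right)^{ds}
\le\left[\frac12\left(\frac s{s_0}\right)^{d-1}\right]^s
\le\frac{s2^{-s}}{s_0}.
\end{align*}
Summing over $s$ completes the proof.
\end{IEEEproof}

We write $V_t$ for the number of clauses violated at time $t$, and
$U_t$ for the set of unsatisfied variables.

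\section{Proof of Theorem \ref{thm:stall}}

Choose constants depending only on $\epsilon$, in the following order.
Let $\theta=\epsilon/20$. Take $L\ge1$ with
\begin{align}
\label{eq:L}
\frac{e^{-\epsilon L/4}}{1-e^{-\epsilon\theta/4}}\le\theta^2,
\end{align}
and let $\eta=\theta^2/(2L)$. Take $\xi\in(0,\theta]$ with
$(2e\xi/\eta)^{\eta/2}\le1/4$. Finally take $C$ large. As $\beta<1$,
this forces $k$ to be large, and we have
$\gamma k\ge\epsilon\beta k\ge\epsilon C\log k$. Set
\begin{align*}
v=\theta\nu,\qquad w=\lfloor\xi N/(2k)\rfloor,\qquad K=k^3.
\end{align*}
Then $v$ is the level in the theorem, and
\begin{align}
\label{eq:scales}
\theta N/k^2\le v\le L\nu<w\le kv.
\end{align}

Suppose that $\mu>2N$. Since $v\le N/10$, a fixed assignment violates
fewer than $v$ clauses with probability at most $e^{-0.9N}$, and the
theorem follows from a union bound over all $2^N$ assignments. So
assume $\mu\le2N$.

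Call a family of tuples, or of clauses, \emph{expanding} if for all
$s\le2w$ every $s$ members contain at least $(1-\eta)ks$ variables.
Except with exponentially small probability, $\Phi$ has at most
$2^{k+2}N$ clauses. Apply Lemma \ref{lem:expand} with $\ell=k$,
$s_0=2w$ and $d=\lfloor\eta k\rfloor\ge\eta k/2$. The left side of its
hypothesis is at most $(2^{k+3}ek/\xi)4^{-k}\le1/2$. Hence $\Phi$ is
expanding with probability $1-O(1/N)$.

We simulate up to $K$ successive runs on the same formula using Lemma
\ref{lem:expose}, each run making at most $k+1$ queries. There are at
most $2k^4$ queries in all. The \emph{pool} at a given query is the
collection of all points of the processes $\Pi_j$ attached to the
queries before it. A Poisson variable $Y$ of mean at most $4k^4N$ has
$\E e^Y\le e^{7k^4N}$. So, except with probability $e^{-k^4N}$, the
pool never has more than $8k^4N$ points.

\begin{lemma}
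\label{lem:run}
Let $0\le T\le k$ and consider one of these runs, started from a given
state. Suppose that $T=k$ or that this is the first run. Let $\Bc$ be
the event that
\begin{enumerate}
\item $V_t\ge v$ for all $t<T$, and $V_T<v$;
\item the clauses violated at times $t<T$ together form an expanding
family;
\item the pool at time $T$ has at most $8k^4N$ points.
\end{enumerate}
Conditionally on the earlier runs and their Poisson processes,
$\Prob(\Bc)\le e^{-2\theta^2v}$.
\end{lemma}

\begin{IEEEproof}
Condition also on the pool at time $T$, and assume that it satisfies
3). The assignments $x(0),\ldots,x(T)$ now depend only on the
algorithm's coins, which we take to be independent uniform variables,
one for each variable and time. Let $S_t$ be the set of pool points
whose clauses are violated at time $t<T$, and put
\begin{align*}
W_s=V_s+\cdots+V_{T-1},\qquad W_T=0.
\end{align*}
Let $\Gc$ be the event that 2) holds and $V_t\ge v$ for all $t<T$. We
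show that on $\Gc$ many tuples are very likely to be fresh for $x(T)$.

Fix $s<T$ and condition on the run up to time $s$. A \emph{script} is a
sequence $(\sigma_s,\ldots,\sigma_{T-1})$ of subsets of the pool, with
$\sigma_s=S_s$, whose union is expanding. Its \emph{scripted run}
starts from the state at time $s$ and uses the same coins as the true
run, but treats a variable as unsatisfied at time $t$ exactly when it
occurs in $\sigma_t$. In a scripted run the variables evolve
independently. If $S_t=\sigma_t$ for $s\le t<T$, the true and scripted
runs agree up to time $T$.

A script is specified by a set of (time, point) pairs, chosen from at
most $8k^5N$. For an integer $n\in[v,2w]$, the number of scripts with
$\sum_{t>s}|\sigma_t|\le n$ is therefore, by \eqref{eq:scales}, at most
\begin{align}
\label{eq:count}
(8ek^5N/n)^n\le k^{8n}.
\end{align}

\emph{Step 1: few clauses recur.} We claim that, except with
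probability $e^{-v}$, if $\Gc$ holds and $W_s\le2w$ then
\begin{align}
\label{eq:spread}
|U_s\cup\cdots\cup U_{T-1}|\ge(1-2\eta)kW_s.
\end{align}

Take a script with $\sum_{t\ge s}|\sigma_t|=n\in[v,2w]$ whose union has
fewer than $(1-\eta)n$ members. Let $\sigma'_t$ consist of the members
of $\sigma_t$ that occur earlier in the script, so that
$\sum_t|\sigma'_t|>\eta n$. By expansion there are at least $\eta kn/2$
pairs $(i,t)$ such that variable $i$ occurs in $\sigma'_t$. For each
pair, fix a member of $\sigma'_t$ containing $i$ and an earlier time
$t'$ at which that member occurs. If the true run follows the script,
then $x_i(t)=x_i(t')$, because the same clause is violated at both
times.

In the scripted run, let $t''\ge t'$ be the last time before $t$ at
which $i$ is treated as unsatisfied. Then $x_i(t)=x_i(t''+1)$. The
history of $i$ up to time $t''$ determines $x_i(t')$. It also
determines whether the equalities for the earlier pairs involving $i$
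hold, since $i$ is treated as unsatisfied at the time of each such
pair. By (P2), the new equality has conditional probability at most
$1-\gamma$. So the script is followed with probability at most
$e^{-\gamma\eta kn/2}$.

By \eqref{eq:count}, some script of this kind is followed with
probability at most
$\sum_{n\ge v}k^{8n}e^{-\gamma\eta kn/2}\le e^{-v}$. Otherwise at least
$(1-\eta)W_s$ distinct clauses are violated at times $s,\ldots,T-1$,
and expansion gives \eqref{eq:spread}.

\emph{Step 2: the run moves away from its past.} Let $Z_s$ be the set
of assignments queried up to and including time $s$, in this or an
earlier run, and let $\dist$ denote Hamming distance. We claim that,
except with a further probability $e^{-v}$, if $\Gc$ holds and
$W_{s+1}\le w$ then
\begin{align}
\label{eq:far}
\dist(x(T),z)\ge\frac{\gamma k}4\min(W_s,w)\quad\text{for all }z\in Z_s.
\end{align}

Put $n=\min(W_s,w)$, so that $v\le n\le w$ and $W_{s+1}\le n$. The
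script followed by the true run contains at least $kn/2$ variables. If
$W_s\le2w$ this follows from \eqref{eq:spread}. If $W_s>2w$ then
$V_s>w$, and it follows from the expansion of $S_s$.

Now fix an integer $n\in[v,w]$, an assignment $z\in Z_s$ and a script
that contains at least $kn/2$ variables. By (P2), each of these
variables ends the scripted run different from its value in $z$ with
probability at least $\gamma$, independently of the others. Fewer than
$\gamma kn/4$ do so with probability at most $e^{-\gamma kn/16}$. The
claim follows from \eqref{eq:count}, since
$2k^4\sum_{n\ge v}k^{8n}e^{-\gamma kn/16}\le e^{-v}$.

From now on assume $\Gc$, and the conclusions of Steps 1 and 2 for
every $s<T$. Call the query at a time $s<T$ of this run \emph{recent}
if $W_s\le L\nu$. Call all other queries before time $T$, including
those of earlier runs, \emph{old}.

\emph{Step 3: old queries spoil few tuples.} The fraction of tuples on
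which $x(T)$ agrees with an assignment $z$ is at most
$\exp(-k\,\dist(x(T),z)/N)$. For $z=x(s)$ with $L\nu<W_s<w$, the bound
\eqref{eq:far} and $\gamma\ge\epsilon\beta$ make this at most
$\exp(-\epsilon W_s/(4\nu))$. Successive values of $W_s$ differ by at
least $\theta\nu$. By \eqref{eq:L}, these fractions sum to at most
$\theta^2$.

If any other old query exists, then $W_0\ge w$. Indeed, if there are
earlier runs then $T=k$ and $W_0\ge kv\ge w$. Let $s$ be the last time
with $W_s\ge w$. All the remaining old queries lie in $Z_s$, and by
\eqref{eq:far} each contributes at most
$\exp(-\gamma k\xi/12)\le k^{-5}$. Together they contribute at most
$2/k\le\theta^2$. Thus $x(T)$ agrees with some old query on at most a
fraction $2\theta^2$ of the tuples.

\emph{Step 4: the last flips create fresh tuples.} If no query is
recent, a fraction at least $1-2\theta^2$ of the tuples is fresh for
$x(T)$. Otherwise the recent times are $s,\ldots,T-1$ for some $s$. Put
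\begin{align*}
U'=U_{T-1}\setminus(U_s\cup\cdots\cup U_{T-2}),
\end{align*}
a set that is determined at time $T-1$. By \eqref{eq:spread},
\begin{align*}
|U'|&\ge(1-2\eta)kW_s-k(W_s-V_{T-1})\\
&\ge kv-2\eta kL\nu=(1-\theta)kv.
\end{align*}
By (P2) and the Chernoff bound, the probability that $U'$ is this large
but fewer than $(1-2\theta)\beta kv=(1-2\theta)\theta N/k$ of its
members flip at time $T-1$ is at most $e^{-v}$.

By (P1), each member of $U'$ has the same value at all recent times. So
on any tuple containing a flipped member, $x(T)$ differs from every
recent query. With Step 3, the fraction of fresh tuples is at least
\begin{align*}
1-e^{-(1-2\theta)\theta}-2\theta^2\ge\theta(1-5\theta).
\end{align*}

In both cases, the number of new clauses created at time $T$ is
conditionally Poisson with mean at least
\begin{align*}
\mu\theta(1-5\theta)\ge(1+20\theta)(1-5\theta)v\ge(1+10\theta)v.
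\end{align*}
All of them are violated, so $V_T<v$ has conditional probability at
most $e^{-33\theta^2v}$. Altogether
\begin{align*}
\Prob(\Bc)\le(2k+1)e^{-v}+e^{-33\theta^2v}\le e^{-2\theta^2v}.
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stall}]
For a state $\omega\in\{0,1\}^N\times[0,1]^N$, let $q_\Phi(\omega)$ be
the probability, given $\Phi$, that the run from $\omega$ has
$V_0,\ldots,V_{k-1}\ge v$ and $V_k<v$. Then $q_\Phi(\omega)^K$ is the
probability that $K$ independent runs from $\omega$ all do so. Applying
Lemma \ref{lem:run} to each run in turn gives
\begin{align*}
\E\left[q_\Phi(\omega)^K\mathbf 1_{\Phi\text{ expanding}}\right]
&\le e^{-2\theta^2vK}+e^{-k^4N}\\
&\le2e^{-2\theta^2vK}.
\end{align*}
By Markov's inequality and \eqref{eq:scales},
\begin{align*}
\Prob\left(\Phi\text{ expanding},\ q_\Phi(\omega)>e^{-\theta^2v}\right)
\le2e^{-\theta^3kN}.
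\end{align*}
There are at most $k^{6N}$ states in which every $p_i$ is a multiple of
$k^{-5}$. Since $k$ is large, with probability $1-O(1/N)$ all of these
states satisfy $q_\Phi(\omega)\le e^{-\theta^3N/k^2}$.

Fix such a formula. Take any state $(x,p)$ and round $p$ to a grid
vector $p'$. Along a fixed sequence $x(0)=x,\ldots,x(k)$, the runs from
$(x,p)$ and $(x,p')$ have the same sets $U_t$, and their probability
vectors stay within $k^{-5}$ in each coordinate. The probability of the
sequence is a product of $kN$ factors. Factors for satisfied variables
are the same in the two runs. By (P2), the others have ratio at most
$1+k^{-5}/\gamma\le1+k^{-4}$. Hence, with $c=\theta^3/4$,
\begin{align}
\label{eq:sup}
\sup_\omega q_\Phi(\omega)\le e^{N/k^3-\theta^3N/k^2}\le e^{-2cN/k^2}.
\end{align}

Now start CFL as usual, and let $\tau'\le\tau$ be the first time at
which $V_t<v$. The initial state is independent of $\Phi$, so Lemma
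\ref{lem:run}, applied to a first run with $T=0,\ldots,k-1$, gives
$\Prob(\tau'<k)=O(1/N)$. For $t\ge k$, the Markov property at time
$t-k$ bounds $\Prob(\tau'=t\mid\Phi)$ by \eqref{eq:sup}. Summing over
$t\le e^{cN/k^2}$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:fast}}

Here $\mu\le(1-\epsilon)\nu$. Set
\begin{align*}
m=\left\lceil\frac{8\nu}\epsilon\right\rceil\le\frac{9\nu}\epsilon,
\qquad d=\left\lceil\frac{140}{\epsilon\beta}\right\rceil,
\qquad\delta=\frac d{\beta k}.
\end{align*}
Then $\delta\le141/(\epsilon C^2)$. Take $C$ so large that
$\delta\le\epsilon/84$, $e^{-\beta k/16}\le1/(6k)$ and
$18\le\epsilon\beta k^2$. In particular $d\le k/2$.

\emph{Generating the clauses.} Let $F_t$ be the set of variables that
flip at time $t$. Take an infinite list of independent uniform
$(k-1)$-tuples, called \emph{tails}. A \emph{proposal} inserts one more
variable, its \emph{head}, into the next unused tail.

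At each of the times $0$ and $1$, make a Poisson$(\mu)$ number of
proposals, each with a uniform head in the first position. At a time
$t\ge2$, make a Poisson$(\mu k|F_{t-1}|/N)$ number of proposals, each
with a uniform head from $F_{t-1}$ in a uniform position, and keep
those whose head is the first entry belonging to $F_{t-1}$. The kept
tuples form a Poisson process of intensity $\mu/N^k$ on the tuples that
meet $F_{t-1}$. Every fresh tuple meets $F_{t-1}$, so we may use this
process in Lemma \ref{lem:expose}.

Read the numbers of proposals from successive intervals of a unit-rate
Poisson counting process $\Lambda$. The number of tails used up to and
including time $t$ is then $G_0=\Lambda(\mu)$ and, for $t\ge1$,
\begin{align}
\label{eq:G}
G_t=\Lambda\left(2\mu+\frac{\mu k}N\sum_{s=1}^{t-1}|F_s|\right).
\end{align}

Apply Lemma \ref{lem:expand} to the first $m$ tails, with $\ell=k-1$,
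$s_0=m$ and $d-1$ in place of $d$. Its hypothesis holds because
$ek^2m/((d-1)N)\le9e/139<1/(2e)$. So with probability $1-O(1/N)$, any
$s$ of these tails contain at least $(k-d)s$ variables. By Hall's
theorem, we can then give each of them $k-d$ of its variables, which we
call \emph{private}, so that no variable is given twice. Condition on
the tails and fix such a choice. A clause built from one of these tails
has at most $d$ variables that are not private to it.

Let $T$ be the first time $t$ at which
\begin{align*}
G_t>m,\quad\text{or}\quad V_0+\cdots+V_{t-1}>2m,\quad\text{or}\quad V_t=0.
\end{align*}
A \emph{violation} is a clause together with a time $t<T$ at which it
is violated. Let $W$ be the number of violations. For $t<T$ we have
$1\le V_t\le m$, so $T\le W\le3m$. Call a pair $(i,t)$ with $t<T$
\emph{foreign} if $i$ lies in a clause that is violated at time $t$ and
to which $i$ is not private. There are at most $dW\le3dm$ foreign
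pairs.

\emph{Few clauses recur.} Call a violation \emph{weak} if fewer than
$\beta k/4$ of the clause's private variables flip at that time. The
private sets are disjoint and have size at least $k/2$. List the
violations in time order. By (P2), each is weak with conditional
probability at most $e^{-\beta k/16}\le1/(6k)$. Except with
exponentially small probability, at most $m/k$ are weak.

Let $R$ count the violations that are followed by another violation of
the same clause. If such a violation is not weak, at least $\beta k/4$
private variables must flip back before the clause is next violated.
The clause is satisfied when they do so, and by (P1) each of these
flips occurs at a foreign pair. No pair is counted twice, because
different clauses have different private variables, and different
violations of one clause give disjoint time intervals. Therefore
\begin{align*}
R\le\frac mk+\frac{3dm}{\beta k/4}\le13\delta m.
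\end{align*}
At most $m$ distinct clauses are violated before time $T$, so
\begin{align}
\label{eq:W}
W\le m+R\le(1+13\delta)m\le2m.
\end{align}

\emph{Few variables flip.} Consider the pairs $(i,t)$ with $1\le t<T$
and $i\in U_t$. Suppose first that $i\in U_{t-1}$ too. Then either
$(i,t-1)$ or $(i,t)$ is foreign, or the clause to which $i$ is private
is violated at both times. In the last case its violation at time $t-1$
is weak. So there are at most $6dm+m\le7\delta\beta km$ pairs of this
kind.

By (P3), the flips at the other pairs can be read in order from a
sequence of independent Bernoulli$(\beta)$ variables. By \eqref{eq:W}
at most $(1+13\delta)km$ terms are read. Except with exponentially
small probability, that many initial terms contain at most
$(1+14\delta)\beta km$ ones. Hence
\begin{align*}
\sum_{s=1}^{T-1}|F_s|\le(1+21\delta)\beta km\le(1+\epsilon/4)\beta km.
\end{align*}
The argument of $\Lambda$ in \eqref{eq:G} at time $T$ is then at most
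\begin{align*}
2\nu+(1-\epsilon)(1+\epsilon/4)m\le(1-\epsilon/2)m.
\end{align*}
Except with exponentially small probability,
$\Lambda((1-\epsilon/2)m)\le m$, and so $G_T\le m$. Together with
\eqref{eq:W}, this excludes the first two reasons for stopping. Thus
$V_T=0$ and $\tau=T\le2m\le18\nu/\epsilon$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:hot}}

If $\mu>N\log2$, then $\Phi$ has a solution only with exponentially
small probability. So assume $\mu\le N\log2$. The hypothesis reads
$\mu k/N\ge\log(k^5/b)$, and hence $k^5/b\le2^k$. Set
\begin{align*}
h=\lceil bN/k^2\rceil,\qquad g=\lceil k^2/b\rceil,
\qquad K=\lceil2k^3/b\rceil.
\end{align*}
Then $g+1\le2^k$ and $K\le3\cdot2^k/k^2$. For $p\in[0,1]^N$ put
\begin{align*}
\Theta(p)=\frac1N\sum_{i=1}^N|2p_i-1|.
\end{align*}
Let $q_\Phi(p)$ now denote the probability, given $\Phi$, that at least
$h$ variables are satisfied by an assignment drawn from the product law
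with marginals $p$.

\begin{lemma}
\label{lem:hot}
Except with probability $O(1/N)$, the formula $\Phi$ has
$q_\Phi(p)\le e^{-2h}$ for every $p$ with $\Theta(p)\le k^{-2}$.
\end{lemma}

\begin{IEEEproof}
Fix $p$ with $\Theta(p)\le3k^{-2}$, and query $K$ independent samples
$y^1,\ldots,y^K$ from it. Condition on the first $j-1$ queries and
their answers. The expected fraction of coordinates on which $y^j$
agrees with a given assignment is at most
$(1+\Theta(p))/2\le1/2+1/k$. By Hoeffding's inequality, except with
probability $Ke^{-8N/k^2}\le e^{-5h}$, it agrees with each earlier
sample on at most a fraction $1/2+3/k$. Fix such a $y^j$.

Let $B$ be a set of $h$ variables. Consider the tuples that have
exactly one entry in $B$, and whose other $k-1$ entries distinguish
$y^j$ from every earlier sample. These tuples are fresh, and for large
$k$ their fraction is at least
\begin{align*}
\frac{kh}N\left[\left(1-\frac hN\right)^{k-1}
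-K\left(\frac12+\frac3k\right)^{k-1}\right]
\ge\frac{(k-3)h}N.
\end{align*}
Here we used that the first term in the bracket is at least $1-2/k$ and
the second is at most $6e^6/k^2$.

If every variable of $B$ is satisfied, then $\Pi_j$ contains none of
these tuples. That event has probability at most
$e^{-\mu(k-3)h/N}\le(e^3b/k^5)^h$. There are at most $(ek^2/b)^h$
choices of $B$. So $y^j$ satisfies $h$ or more variables with
conditional probability at most $e^{-5h}+(e^4/k^3)^h\le e^{-4h}$.

It follows that $\E[q_\Phi(p)^K]\le e^{-4hK}$, and so
\begin{align*}
\Prob\left(q_\Phi(p)>e^{-3h}\right)\le e^{-hK}\le e^{-2kN}.
\end{align*}
There are at most $2^{kN}$ vectors with all coordinates in
$\{0,\frac1{g+1},\ldots,\frac g{g+1}\}$. Except with exponentially
small probability, $q_\Phi\le e^{-3h}$ at all such vectors that have
$\Theta\le3k^{-2}$.

Given any $p$ with $\Theta(p)\le k^{-2}$, put
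$p'_i=\lceil gp_i\rceil/(g+1)$. Then $|p'_i-p_i|\le1/g$, so
$\Theta(p')\le3k^{-2}$. Also $p_i\le(1+1/g)p'_i$ and
$1-p_i\le(1+1/g)(1-p'_i)$. As $N/g\le h$, we obtain
$q_\Phi(p)\le e^{N/g}q_\Phi(p')\le e^{-2h}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hot}]
When $a=b$, the update of an unsatisfied variable multiplies $2p_i-1$
by $1-b$. So if fewer than $h$ variables are satisfied at time $t$,
then
\begin{align*}
\Theta(p(t+1))\le(1-b)\Theta(p(t))+b/k^2.
\end{align*}
Let $\tau'\le\tau$ be the first time at which at least $h$ variables
are satisfied. Since $\Theta(p(0))=0$, we have
$\Theta(p(t))\le k^{-2}$ for all $t\le\tau'$. For a formula as in Lemma
\ref{lem:hot}, it follows that $\Prob(\tau'=t\mid\Phi)\le e^{-2h}$ for
every $t$. Hence $\Prob(\tau\le e^h\mid\Phi)\le2e^{-h}$.
\end{IEEEproof}

\end{document}
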